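# The cost of renaming in distances between first-order logic objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramon and Bruynooghe compare two sets of atoms by an optimal matching, minimised over a class Γ of variable renamings. They suggest limiting Γ to keep the computation feasible. We study how much such a limit can gain, mainly with Nienhuys-Cheng's distance between atoms.

The distance under any group of renamings reduces, in randomised polynomial time, to the distance under any set of renamings that is at least as large. Now consider any class that can be listed efficiently, has superpolynomial size and grows without large jumps. A running time of $(\#\Gamma)^{1-\varepsilon}$ times a polynomial would refute the strong exponential time hypothesis. Any deterministic superpolynomial saving over enumeration would imply that NEXP is not contained in non-uniform NC¹. These two statements hold for function-free atoms with one ternary predicate and arbitrarily many constants. For such classes of groups with efficiently computable generators, the exponent for the netflow distance can be lowered if and only if the exponent for circuit satisfiability can.

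**Keywords:** Distances, first-order logic, permutation groups, fine-grained complexity.

## 1 Introduction

Clustering and instance based learning on first-order data need a distance between clauses. Ramon and Bruynooghe [15] build one in three levels: a distance between atoms, an optimal matching between sets of atoms, and a minimum over substitutions. The second level is a flow problem and takes polynomial time. The third is expensive, since enumerating the renamings of $k$ variables gives $k!$ flow problems. They therefore suggest limiting the class of substitutions. One might hope for a large class whose structure makes the minimum easy to find, as happens for linear assignment over all $k!$ permutations.

Existing lower bounds leave this hope open. Under the exponential time hypothesis, subgraph isomorphism and quadratic assignment need time $k^{\Omega(k)}$ [6]. This concerns the full symmetric group and does not give the constant in the exponent. Finding the nearest element of a permutation group is NP-hard [2]. For linear codes, enumeration is essentially optimal under the strong exponential time hypothesis (SETH) [16]. In these last two results the reduction chooses the group, so they say nothing about a class chosen by the designer of the distance.

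In this paper the class is fixed first. We call it *admissible* if it can be listed efficiently, has superpolynomial size and grows without large jumps (Definition 5). The first three results use the distance between atoms of [14].

- The distance under a group $G$ reduces, in randomised polynomial time, to the distance under any set of at least $\#G$ renamings (Theorem 3). Up to such reductions, the order of a group is all that matters. No complexity assumption is used.
- Under SETH, no admissible class allows time $(\#\Gamma)^{1-\varepsilon}$ times a polynomial. A deterministic saving of any superpolynomial factor would imply NEXP ⊄ NC¹. One ternary predicate and constants suffice, and a large additive error may be allowed (Theorem 4).
- For the netflow distance of [15] and admissible groups with efficiently computable generators, lowering the exponent is equivalent to lowering it for circuit satisfiability (Theorem 5).
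- For admissible groups, the bound under SETH holds for every distance between atoms, if the arity may depend on $\varepsilon$ (Theorem 6).

The main observation is that the matching level can run a program which reads the renaming. This program hashes the renaming onto another search space, so the structure of the class plays no part.

Several ingredients are known. Reachability is reduced to bipartite matching in [4], and circuit evaluation to maximum flow in [8, 11]. The use of hashing and of translates follows [3, 10, 17], and random colourings are used to encode assignments by permutations in [12]. Branching programs give fine-grained lower bounds and equivalences for string problems in [1, 5]. Marx [13] proves a lower bound for every class of constraint graphs. We know of no earlier bound of this kind for every class of renamings.

Section 2 fixes the definitions. Section 3 represents networks by sets of atoms, and section 4 constructs the hash functions. Section 5 compares groups of renamings. Section 6 contains the lower bound for admissible classes, and section 7 treats other distances. Section 8 discusses the limits of the results.

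## 2 Preliminaries

Logarithms have base 2. Algorithms are deterministic unless stated otherwise.

**Definition 1 (distance between atoms)** *For terms or atoms $e,e'$, put $d(e,e)=0$. If $e\ne e'$ and one of them is a variable, or if their top symbols differ, put $d(e,e')=1$. In the remaining case,*
$$d\big(f(s_1,\dots,s_n),f(t_1,\dots,t_n)\big)=\frac1{2n}\sum_{i=1}^n d(s_i,t_i).$$

This is the distance of [14], extended to variables as in [15]. We do not use the argument weights that [15] also allows.

**Definition 2 (matching distance)** *Fix a rational $M\ge1$. For finite sets of atoms $A$ and $B$,*
$$d^m(A,B)=\min_r\Big\{\sum_{(a,b)\in r}d(a,b)+\frac M2(\#A+\#B-2\#r)\Big\},$$
*where $r$ ranges over the partial one-to-one relations between $A$ and $B$.*

A *renaming* is a permutation of $V_k=\{x_1,\dots,x_k\}$. Renamings act on the right.

**Definition 3 (distance under a set of renamings)** *For a nonempty set $\Gamma$ of renamings and sets $A,B$ with variables in $V_k$,*
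$$d_\Gamma(A,B)=\min_{\gamma\in\Gamma}d^m(A\gamma,B).$$

For a set $\Theta$ of renamings, the function $d^\Theta_{cost}$ of [15] minimises
$$d^m(A\theta_a^{-1},B\theta_b^{-1})+cost(\theta_a)+cost(\theta_b)$$
over $\theta_a,\theta_b\in\Theta$. Put $\Gamma=\{\theta_a^{-1}\theta_b:\theta_a,\theta_b\in\Theta\}$. As $d^m$ is invariant under renaming, nonnegative costs give
$$d_\Gamma\le d^\Theta_{cost}\le d_\Gamma+2\max_{\theta\in\Theta} cost(\theta).\tag{1}$$
In particular $d_0^\Theta=d_\Theta$ when $\Theta$ is a group. The distance $d_0^{\Theta_r}$ of [15] is the case of all renamings of $V_k$, because sending a variable outside $V_k$ never helps.

We write $L$ for $k$ plus the length of $(A,B)$. Given a list of $\Gamma$, enumeration computes $d_\Gamma$ in time $\#\Gamma\cdot L^{O(1)}$.

**Definition 4 (simple set)** *Fix a ternary predicate $p$. A set of atoms is simple if its elements have the form $p(u,v,z)$, where $u$ and $v$ are constants and $z$ is a constant or a variable.*

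**Definition 5 (admissible class)** *A class is a sequence $(\Gamma_k)$, where $\Gamma_k$ is a nonempty set of renamings of $V_k$. It is admissible if*

1. *$\Gamma_k$ can be listed in time polynomial in $k$ and $\#\Gamma_k$,*
2. *$\log\#\Gamma_k/\log k\to\infty$, and*
3. *$\log\#\Gamma_{k+1}\le C_0\log\#\Gamma_k$ for a constant $C_0\ge1$ and all large $k$.*

**Example 1** *The following classes are admissible: all renamings; the groups generated by the swaps $(x_1\,x_2),(x_3\,x_4),\dots$; the renamings that move at most $\log k$ variables; and the powers of one renaming whose nontrivial cycles have the first primes as lengths, as many as fit in $V_k$.*

A *nondeterministic branching program* is an acyclic directed graph with a source and a sink, in which some arcs are labelled by Boolean literals. It accepts an assignment if some path from source to sink has only true labels. A formula over AND, OR and NOT gives such a program of linear size, by series and parallel composition.

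SETH [9] states that for every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$.

We use two published theorems.

**Theorem 1 ([7])** *From generators of a permutation group $G$ on $k$ points one can compute, in polynomial time, sets $U_1,\dots,U_k\subseteq G$ of size at most $k$ such that each element of $G$ is uniquely a product $u_1\cdots u_k$ with $u_i\in U_i$.*

**Theorem 2 ([18], see also [1])** *Suppose that, for every $j$, satisfiability of formulas over AND, OR and NOT with $N$ variables and size $N^j$ can be decided in time $2^N/N^{\omega(1)}$. Then NEXP is not contained in non-uniform NC¹.*

## 3 Networks and sets of atoms

**Definition 6 (guarded network)** *A guarded network is an acyclic directed multigraph with distinct nodes $s,t$ and an integer demand $q\ge1$, written in unary. Each arc $e$ has an integer weight $w(e)\ge0$, written in binary, and may have a guard $(x,y)\in V_k^2$. An arc is open under $\gamma$ if it has no guard or if $x\gamma=y$. The value $val(\gamma)$ is the least total weight of $q$ arc-disjoint open paths from $s$ to $t$, or $\infty$ if there are no such paths.*

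**Lemma 1** *From a guarded network one can construct, in polynomial time, an integer $H$ and sets $A,B$ of equal size $n$ such that*
$$6\,d^m(A\gamma,B)=n+2^{-H}val(\gamma)$$
*for every renaming $\gamma$ with $val(\gamma)<\infty$. The sets use only $p$, one unary functor, constants and variables. They are simple if all weights are zero.*

PROOF: Let $H\ge 0$ be least such that the sum of all weights is below $2^H$. By subdividing arcs we may assume that each arc is of one of three kinds:

- *plain*, with no guard and weight 0;
- *guarded*, with weight 0;
- *weighted*, with no guard and with a power of two as its weight.

We may also assume that the ends of a non-plain arc differ from $s$ and $t$, and that each of these ends meets exactly one other arc, which is plain. Subdivision does not change $val$.

Take a constant $o$ and a unary functor $f$. Put $T=f^{H+2}(o)$, or $T=o$ if there are no weighted arcs. For an arc $e$ of weight $2^i$ put $T_e=f^{H+1-i}(o)$. For all other arcs put $T_e=T$. Then
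$$d(T_e,T)=2^{-H}w(e)/2.$$

Regard the nodes, the arcs and new symbols $in_j,out_j$ as distinct constants. The atoms are as follows.

| | in $A$ | in $B$ |
|---|---|---|
| for each arc $e$ from $u$ to $v$ | $a_e=p(e,v,T_e)$ | $b_e=p(e,u,T_e)$ |
| in addition, if $e$ has guard $(x,y)$ | $a'_e=p(e,u,x)$ | $b'_e=p(e,v,y)$ |
| for $j=1,\dots,q$ | $p(in_j,s,T)$ | $p(out_j,t,T)$ |

Fix $\gamma$. The *length* of a pair $(a,b)\in A\times B$ is $6d(a\gamma,b)$, the sum of the distances between the three arguments. All distances between these atoms are at most $1/2<M$, so an optimal matching is a bijection.

Call a pair *close* if its length is below 2. A close pair must agree in its first or its second argument. This leaves two cases.

*The first arguments agree.* The pairs $(a_e,b_e)$, $(a'_e,b_e)$ and $(a_e,b'_e)$ have length 1. The pair $(a'_e,b'_e)$ has length 1 if $e$ is open, and length 2 otherwise.

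*The first arguments differ and both second arguments are $u$.* The two atoms cannot both be primed, since no two guarded arcs meet. If exactly one is primed, the length is 2. Otherwise we call the pair a *junction* at $u$. It joins an arc $e$ entering $u$, or some $in_j$, to an arc $e'$ leaving $u$, or some $out_j$. At most one of the two is weighted. So its length is
$$1+2^{-H}(w(e)+w(e'))/2<2,$$
where $in_j$ and $out_j$ count as having weight 0.

In particular, every pair has length at least 1.

Consider a bijection made of close pairs. The atoms with first argument $e$ are equally many in $A$ and in $B$, and among them only $a_e$ and $b_e$ can lie in junctions. So $a_e$ lies in a junction exactly when $b_e$ does. In that case we call $e$ *used*. If a guarded arc is used, then $a'_e$ is matched to $b'_e$, so the arc is open.

The junctions at each node show that the used arcs form a flow of value $q$ from $s$ to $t$. The graph is acyclic, so they form $q$ arc-disjoint open paths. Each used arc takes part in two junctions. The total length of the bijection is therefore $n$ plus $2^{-H}$ times the weight of the paths.

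Conversely, $q$ arc-disjoint open paths give a bijection made of close pairs. Take the junctions along the paths, and $(a'_e,b'_e)$ for each guarded arc on them. For every other arc take its *idle pairs*: $(a_e,b_e)$ if it has no guard, and $(a'_e,b_e),(a_e,b'_e)$ if it has one.

Any bijection containing a pair that is not close has total length at least $n+1$. This exceeds $n+2^{-H}val(\gamma)$ when $val(\gamma)$ is finite. □

**Lemma 2** *Given a guarded network with all weights zero and an integer $R\ge1$, let $n_0$ be the size of the sets of Lemma 1. One can construct simple sets $A,B$ of size $n=Rn_0$, in time polynomial in $R$ and the size of the network, such that*
$$6\,d^m(A\gamma,B)=n\ \text{ if }val(\gamma)<\infty,\qquad 6\,d^m(A\gamma,B)\ge n+R\ \text{ otherwise.}$$

PROOF: Take $R$ copies of the sets of Lemma 1, with new constants in the first two arguments of each copy. No pair between different copies is close. If $val(\gamma)<\infty$, match within the copies, using pairs of length 1. Otherwise no copy has a bijection made of close pairs. Hence in any bijection, each copy has an atom of $A$ in a pair of length at least 2. All other pairs have length at least 1. □

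## 4 Hash functions on renamings

**Definition 7 (table)** *Let $Z$ be a finite product of cyclic groups $\mathbb Z_{m_i}$. A table is a map $\rho:V_k^2\to Z$. Its hash function is*
$$h(\gamma)=\sum_{j=1}^k\rho(x_j,x_j\gamma).$$

A guarded network can evaluate the $i$-th coordinate of $h$. Take nodes $(j,z)$ with $0\le j\le k$ and $z\in\mathbb Z_{m_i}$. For each $j\ge 1$, each $z$ and each $y\in V_k$, draw an arc from $(j-1,z)$ to $(j,z+\rho(x_j,y)_i)$ with guard $(x_j,y)$ and weight 0. Under any $\gamma$ there is exactly one maximal open path from the *entrance* $(0,0)$. It ends at the *exit* $(k,h(\gamma)_i)$. We call this graph a *reader* for coordinate $i$. It has $m_ik^2$ arcs.

**Lemma 3** *Let the entries of $\rho$ be independent and uniform. For every nonempty set $\Gamma$ of renamings and every $z\in Z$,*
$$\Pr[z\in h(\Gamma)]\ge\frac{\#\Gamma}{\#\Gamma+\#Z}.$$

PROOF: Each $h(\gamma)$ is uniform. If $x\gamma\ne x\gamma'$, the entry $\rho(x,x\gamma)$ occurs in $h(\gamma)$ but not in $h(\gamma')$. So the values $h(\gamma)$ are pairwise independent.

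Let $Y$ count the $\gamma\in\Gamma$ with $h(\gamma)=z$, and put $\mu=\#\Gamma/\#Z$. Then $EY=\mu$ and $EY^2\le\mu+\mu^2$. By the Cauchy–Schwarz inequality,
$$\Pr[Y>0]\ge \frac{(EY)^2}{EY^2}\ge\frac{\mu}{1+\mu}.\qquad\square$$

**Lemma 4** *Let $Z=\mathbb Z_2^\nu$ with $2\le2^\nu\le\#\Gamma$. From a list of $\Gamma$ one can compute, in time polynomial in $k$ and $\#\Gamma$, tables with hash functions $h_1,\dots,h_\nu$ such that $h_1(\Gamma)\cup\dots\cup h_\nu(\Gamma)=Z$.*

PROOF: Keep $2^\nu$ elements of $\Gamma$ and order the entries of the table. Assign each pair $\{\gamma,\gamma'\}$ to the last entry that occurs in exactly one of the sums $h(\gamma)$ and $h(\gamma')$. Once the earlier entries are fixed, exactly one value of that entry makes $h(\gamma)=h(\gamma')$.

Choose the entries in order, each time minimising the number of colliding pairs assigned to the current entry. In total at most $\binom{2^\nu}{2}2^{-\nu}<2^{\nu-1}$ pairs collide. Hence $\#h(\Gamma)>2^{\nu-1}$.

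By averaging, every nonempty subset of $Z$ has more than half of its elements in some translate of $h(\Gamma)$. So $\nu$ greedily chosen translates cover $Z$. Translation by $z$ is obtained by adding $z$ to all entries $\rho(x_1,y)$. □

**Lemma 5** *For every admissible class there is a constant $0<c\le1/4$ with the following property. Given a large integer $N$, one can compute in time $2^{N/4+o(N)}$ an integer $k$, a list of $\Gamma_k$, and the tables of Lemma 4 for $\nu=\lfloor\log\#\Gamma_k\rfloor$, where*
$$cN\le\log\#\Gamma_k\le N/4,\qquad\sqrt{cN}\le k\le2^{o(N)}.$$

PROOF: Choose $E\ge1$ such that listing $\Gamma_k$ and applying Lemma 4 take time $O((k\#\Gamma_k)^E)$. Put $c=1/(4C_0E)$. List $\Gamma_1,\Gamma_2,\dots$ until $\log\#\Gamma_k\ge cN$.

From $\#\Gamma_k\le k!$ we get $k^2\ge cN$. Since $\log\#\Gamma_{k-1}<cN$, condition 2 of Definition 5 gives $\log k=o(N)$, and condition 3 gives $\log\#\Gamma_k\le N/(4E)$. The time bound follows. □

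## 5 Distances under groups of renamings

The next reduction does not look at $\Gamma$. Its random steps are uniform choices from cyclic groups of size at most $k'$.

**Theorem 3** *There is a randomised polynomial time algorithm with the following behaviour. It receives generators of a group $G$ of renamings of $V_{k'}$, sets of atoms $A,B$ with variables in $V_{k'}$, and an integer $k$ in unary. It returns sets $A',B'$ with variables in $V_k$, and rationals $\alpha>0$ and $\beta$. The sets use only $p$, one unary functor, constants and variables. For every nonempty set $\Gamma$ of renamings of $V_k$,*
$$\alpha\,d_\Gamma(A',B')+\beta\ \ge\ d_G(A,B),$$
*and equality holds with probability at least $\#\Gamma/(\#\Gamma+\#G)$.*

PROOF: We may assume that $A$ and $B$ are not both empty. Compute $U_1,\dots,U_{k'}$ by Theorem 1. Put $m_i=\#U_i$ and write $U_i=\{u_i(z):z\in\mathbb Z_{m_i}\}$. With $Z=\prod_i\mathbb Z_{m_i}$, the map
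$$g(z)=u_1(z_1)\cdots u_{k'}(z_{k'})$$
is a bijection from $Z$ to $G$. Choose a random table with values in $Z$, and write $g_\gamma=g(h(\gamma))$. We build a guarded network whose value is proportional to $d^m(Ag_\gamma,B)$.

*Variables.* For each $i\le k'$ and $y\in V_{k'}$, take a reader for coordinate $i$ and label it $(i,y)$. Join its exit $(k,z)$ by a plain arc to the entrance of the reader $(i+1,\,y\,u_i(z))$. When $i=k'$, join it instead to a final node named $y\,u_i(z)$. The unique maximal open path from the entrance of $(1,y)$ ends at the final node $yg_\gamma$.

Given $y'\in V_{k'}$ and an integer $\eta\ge0$, join all final nodes to one new node. Give the arc from $y'$ weight 0 and the other arcs weight $\eta$. The open path now has weight $\eta\,[yg_\gamma\ne y']$, where the bracket is 1 if the condition holds and 0 otherwise.

*Atoms.* For $a\in A$ and $b\in B$, unfolding Definition 1 gives
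$$d(ag,b)=\eta_0+\sum_j\eta_j\,[y_jg\ne y'_j]\qquad\text{for all }g\in G.\tag{2}$$
The sum runs over the positions at which both atoms have a variable and above which their symbols agree. The $\eta_j$ are nonnegative rationals that do not depend on $g$, and they can be computed in polynomial time.

Let $K$ be a common denominator of $M/2$ and of all these numbers, for all $a$ and $b$. It can be chosen with polynomially many bits. Put an arc of weight $K\eta_0$ in series with one copy of the previous construction for each $j$, using $\eta=K\eta_j$. The result has a unique open path from start to end, of weight $K\,d(ag_\gamma,b)$.

*Sets.* Put $q=\#A+\#B$. Take as left nodes the elements of $A$ and $\#B$ dummies. Take as right nodes the elements of $B$ and $\#A$ dummies. Join $s$ to every left node, and every right node to $t$, by one plain arc. Then join left nodes to right nodes:

- two atoms by their own copy of the construction for (2);
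- an atom and a dummy by an arc of weight $KM/2$;
- two dummies by a plain arc.

A family of $q$ arc-disjoint open paths is the same as a bijection between left and right nodes. Hence $val(\gamma)=K\,d^m(Ag_\gamma,B)$ for every $\gamma$.

Let $H$, $n$, $A'$ and $B'$ be given by Lemma 1. With $\alpha=6\cdot2^H/K$ and $\beta=-2^Hn/K$,
$$\alpha\,d_\Gamma(A',B')+\beta=\min_{\gamma\in\Gamma}d^m(Ag_\gamma,B)\ge d_G(A,B).$$
Fix $z\in Z$ such that $g(z)$ attains $d_G(A,B)$. Equality holds whenever $z\in h(\Gamma)$, and Lemma 3 bounds the probability of this event. □

**Corollary 1** *For every group $G$ given by generators and every nonempty set $\Gamma$ of renamings, $d_G$ can be computed with probability at least $0.95$ from $3\lceil1+\#G/\#\Gamma\rceil$ evaluations of $d_\Gamma$. Each evaluation is on sets of polynomial size and needs polynomial additional time.*

PROOF: Repeat the reduction and return the least result. The probability of failure is at most $e^{-3}$. □

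So a saving over enumeration for one set $\Gamma$ passes to every larger group, up to factors polynomial in the input and the numbers of variables. Two groups of equal order reduce to each other. For example, the distance under all renamings of $k$ variables is equivalent in this sense to the distance under $\lfloor\log k!\rfloor$ independent swaps.

## 6 Distances under admissible classes

**Theorem 4** *Let $(\Gamma_k)$ be admissible, and fix $0<\delta<1$ and $D\ge0$. Suppose that an algorithm, given $k$ and two simple sets of $n$ atoms with variables in $V_k$, approximates $d_{\Gamma_k}$ with additive error at most $n^{1-\delta}+k^D$ in time*
$$\frac{\#\Gamma_k}{S(k)}\,L^{O(1)}.$$

1. *If $S(k)\ge(\#\Gamma_k)^\varepsilon$ for some $0<\varepsilon<1$, then there is an $\varepsilon'>0$ such that satisfiability of nondeterministic branching programs with $N$ variables and size $2^{o(N)}$ can be decided in time $O(2^{(1-\varepsilon')N})$. In particular, SETH fails.*
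2. *If $S(k)=k^{\omega(1)}$, then NEXP is not contained in non-uniform NC¹.*

PROOF: Take a program with variables $z_1,\dots,z_N$ and size $P\ge N$. Apply Lemma 5. By Lemma 4, the program is satisfiable if and only if it accepts $(h(\gamma),z')$ for some $\gamma\in\Gamma_k$, some $z'\in\{0,1\}^{N-\nu}$, and one of the $\nu$ hash functions $h$. We handle each pair $(h,z')$ with one call of the algorithm.

Substitute $z'$ into the program, deleting arcs with false labels and erasing true labels. Every remaining label has the form $z_i=b$ with $i\le\nu$. Replace the arc carrying it by a reader for coordinate $i$. Identify the entrance of the reader with the tail of the arc, and the exit $(k,b)$ with its head. With $q=1$ this is a guarded network with all weights zero. It has $val(\gamma)<\infty$ exactly when the program accepts $(h(\gamma),z')$.

Apply Lemma 2 with
$$R=\big\lceil(13(n_0+k^D))^{1/\delta}\big\rceil.$$
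The resulting sets have size $n=Rn_0=(kP)^{O(1)}$. Their distance under $\Gamma_k$ is $n/6$ if some $\gamma$ leads to acceptance, and at least $(n+R)/6$ otherwise. The error of the algorithm is at most
$$n^{1-\delta}+k^D\le R^{1-\delta}(n_0+k^D)\le R/13,$$
which is less than half of this gap. So one call distinguishes the two cases.

There are $\nu2^{N-\nu}$ calls. Since $\#\Gamma_k<2^{\nu+1}$ and $\nu\ge cN-1$, the total time is at most
$$2^{N/4+o(N)}+\Big(2^{(1-c)N}+\frac{2^N}{S(k)}\Big)(kP)^{O(1)}.\tag{3}$$

In case 1 we have $S(k)\ge2^{\varepsilon cN}$ and $kP=2^{o(N)}$. So any $0<\varepsilon'<\varepsilon c$ will do. For fixed $\kappa$, a $\kappa$-CNF formula without repeated clauses gives a program of polynomial size. As $\varepsilon'$ does not depend on $\kappa$, SETH fails.

In case 2 let $P=O(N^j)$. Since $k\ge\sqrt{cN}$, we have $(kP)^{O(1)}=k^{O(j)}$. Therefore
$$(kP)^{O(1)}/S(k)=k^{-\omega(1)}=N^{-\omega(1)}.$$
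The other terms of (3) are at most $2^{(1-c)N+o(N)}$. Thus (3) is $2^N/N^{\omega(1)}$, and Theorem 2 applies. □

**Corollary 2** *Assume SETH and let $\varepsilon>0$. The following hold already on simple sets.*

1. *The distance $d_0^{\Theta_r}$ on $k$ variables cannot be computed in time $(k!)^{1-\varepsilon}L^{O(1)}$.*
2. *Let $(\Theta_k)$ be a class of renamings with costs between $0$ and $k^{O(1)}$. If the sets $\Gamma_k=\{\theta_a^{-1}\theta_b:\theta_a,\theta_b\in\Theta_k\}$ form an admissible class, then $d^{\Theta_k}_{cost}$ cannot be computed in time $(\#\Gamma_k)^{1-\varepsilon}L^{O(1)}$.*

PROOF: Combine Theorem 4 with Example 1 for the first statement, and with (1) for the second. □

For $M=1$, the normalised distance of [15] equals $4d^m/(\#A+\#B+2d^m)$. This is strictly increasing in $d^m$, so the first statement also holds for its minimum over renamings.

## 7 Other distances

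**The netflow distance.** Give each atom a rational mass $W(a)\in(0,1]$, written in binary and unchanged by renaming. Write $W(A)$ for the total mass of $A$. The netflow distance of [15] is
$$d^W(A,B)=\min_\phi\Big\{\sum_{a,b}\phi(a,b)\,d(a,b)+\frac M2\Big(W(A)+W(B)-2\sum_{a,b}\phi(a,b)\Big)\Big\}.$$
Here $\phi\ge0$ ranges over the *plans*, which send at most $W(a)$ from each $a$ and at most $W(b)$ to each $b$. Put $d^W_\Gamma(A,B)=\min_{\gamma\in\Gamma}d^W(A\gamma,B)$. The input length $L$ now includes the masses.

**Theorem 5** *Let $(G_k)$ be an admissible class of groups whose generators can be computed in time polynomial in $k$. The following are equivalent.*

1. *For some $\varepsilon>0$, $d^W_{G_k}$ can be computed in time $(\#G_k)^{1-\varepsilon}L^{O(1)}$.*
2. *The same holds on simple sets.*
3. *For some $\varepsilon>0$, satisfiability of Boolean circuits with $N$ inputs and $P\ge N$ binary gates can be decided in time $2^{(1-\varepsilon)N}P^{O(1)}$.*

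PROOF: Statement 1 contains statement 2.

*3 implies 1.* By Theorem 1, a circuit of polynomial size with $\lceil\log\#G_k\rceil$ inputs can map its input onto $G_k$, using mixed radix notation. From the resulting element $g$, a circuit of polynomial size can solve the flow problem for $d^W(Ag,B)$ and compare the value with a threshold. By (2) and the integrality of flows, all these values have a common denominator with polynomially many bits. Binary search therefore finds the minimum with polynomially many satisfiability tests.

*2 implies 3.* We may assume $\varepsilon<1$. As in Theorem 4, it suffices to decide, for each of $\nu2^{N-\nu}$ pairs $(h,z')$, whether the circuit accepts $(h(\gamma),z')$ for some $\gamma\in G_k$. We first express acceptance by a guarded network with capacities, adapting the construction of [8]. We then express that network by atoms.

Number the gates in topological order, and create nodes in stages.

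- Stage 0 has nodes $u^0,u^1$ for each input wire $u$. Connect $s$ to $u^b$ so that there is one open path if $u$ has value $b$, and none otherwise. Use a reader for a hashed input, and a plain arc or no arc for a fixed input.
- If gate $j$ has operands $u$ and $v$, stage $2j-1$ has four nodes $(j,b,b')$. The node $(j,b,b')$ has incoming arcs from $u^b$ and $v^{b'}$.
- If gate $j$ has output wire $y$, stage $2j$ has nodes $y^0,y^1$. Each node $(j,b,b')$ has an arc to the one that represents the value of the gate on $(b,b')$.

Put $\lambda_i=(8P+2)^{2P+1-i}$. All arcs into a node of stage $i$ have capacity $2\lambda_i$, and all arcs of the readers have capacity $2\lambda_0$. Each node of stage $i$ also has an arc to $t$ of capacity $\vartheta\lambda_i$, where $\vartheta=3$ in odd stages and $\vartheta=1$ in even stages. Finally, if $y$ is the output wire of the circuit, add an arc of capacity 1 from $y^1$ to $t$.

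Fix $\gamma$. For the purpose of maximum flow, each connection from $s$ can be replaced by one arc or by none. Call $s$ *true*. Call a node of a stage *true* if $2\xi>\vartheta$, where $\xi$ is the number of arcs that enter it from true nodes. By induction, $u^b$ is true exactly when wire $u$ has value $b$.

We claim that the source side of a minimum cut consists of the true nodes. Otherwise take a misplaced node in the earliest possible stage $i$, and move it to the other side. Its incoming arcs and its arc of capacity $\vartheta\lambda_i$ then contribute at least $\lambda_i$ less, since $|2\xi-\vartheta|\ge1$. Its other outgoing arcs have total capacity at most $8P\lambda_{i+1}+1<\lambda_i$. So the cut becomes smaller, a contradiction.

In this cut a node of stage $i$ accounts for $\lambda_i\min(2\xi,\vartheta)$. Stage 0 thus contributes $N\lambda_0$. An odd stage has $\xi=2,1,1,0$ and contributes $7\lambda_i$. A positive even stage has $\xi=1,0$ and contributes $\lambda_i$. The sum $F$ of these contributions does not depend on $\gamma$. The last arc contributes 1 exactly when the circuit accepts. So acceptance is equivalent to the existence of an open flow of value $F+1$.

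Now subdivide the network and construct the atoms of Lemma 1, with all weights zero and $q=1$. Give the atoms of an arc $e$ its capacity $cap(e)$ as their mass. Give the atoms with $in_1$ and $out_1$ mass $F+1$. We scale all masses into $(0,1]$ at the end. The sets are simple and have the same total mass $\mu$. An optimal plan moves all the mass, so $6d^W(A\gamma,B)\ge\mu$. Equality holds exactly when some plan moves all the mass along close pairs.

In such a plan, $a_e$ sends through junctions the same amount $\phi(e)\le cap(e)$ that $b_e$ receives through junctions. If $e$ is not open, the only close partner of $a'_e$ is $b_e$. It fills $b_e$ completely, so $\phi(e)=0$. The junctions then show that $\phi$ is an open flow of value $F+1$.

Conversely, such a flow gives a plan. At each node, distribute the incoming flow over the outgoing flow through junctions. For each arc, send $cap(e)-\phi(e)$ along each of its idle pairs. If it is guarded, also send $\phi(e)$ along $(a'_e,b'_e)$.

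Thus one evaluation of $d^W_{G_k}$, on an input of length $(kP)^{O(1)}$, settles each pair $(h,z')$. The total time is $2^{(1-\varepsilon c)N+o(N)}P^{O(1)}$. □

In this construction the mass of an atom depends only on its first argument. It can be written into the name of that constant, so one fixed weighting function suffices.

**Arbitrary distances between atoms.** With another distance between atoms, the matching need not simulate paths. For groups, a chain of stabilisers can take over the role of the readers.

**Theorem 6** *In Definition 2, let $M>0$, and let $d$ be any nonnegative function on pairs of atoms that vanishes exactly on equal atoms. Let $(G_k)$ be an admissible class of groups, and assume SETH. For every $\varepsilon>0$ there is an arity $J$ such that, on function-free sets with one predicate of arity $J$, no algorithm decides whether*
$$d_{G_k}(A,B)=\tfrac M2(\#B-\#A)$$
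*in time $(\#G_k)^{1-\varepsilon}L^{O(1)}$.*

PROOF: A matching has at most $\#A$ pairs. So the equation holds exactly when $Ag\subseteq B$ for some $g\in G_k$. Suppose that, for some $0<\varepsilon<1$, this can be decided in the stated time for every arity. Put $\sigma=\lceil4/\varepsilon\rceil$. Given a $\kappa$-CNF formula with $N$ variables, choose $k$ by Lemma 5. Write $G=G_k$ and $\lambda=\log\#G$.

Repeatedly choose a variable that is moved by the pointwise stabiliser of the variables already chosen, until that stabiliser is trivial. Each choice at least halves the stabiliser. Cut the resulting sequence into blocks $\bar x_1,\dots,\bar x_\tau$, closing a block as soon as it has reduced the stabiliser by a factor of at least $2^\sigma$. The last block may be incomplete. Each block has at most $\sigma$ variables, and $\tau\le\lambda/\sigma+1$.

Let $G^j$ be the pointwise stabiliser of the first $j$ blocks. Put $\nu_j=\lfloor\log[G^{j-1}:G^j]\rfloor\ge1$ and $\nu=\sum_j\nu_j$. Then $\lambda-\tau\le\nu\le\lambda$.

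We successively choose maps $h_j$ from tuples of variables to $\mathbb Z_2^{\nu_j}$. Let
$$Y_j=\{(h_1(\bar x_1g),\dots,h_j(\bar x_jg)):g\in G\}.$$
If $g$ gives the element $y\in Y_{j-1}$, then so does every member of the coset $G^{j-1}g$. This coset sends $\bar x_j$ to at least $2^{\nu_j}$ different tuples.

Take $h_j$ from a pairwise independent family of size $O(k^{2\sigma})$, for instance truncated affine maps over a field of size $2^{\lceil\sigma\log k\rceil}$. By the calculation in Lemma 3, each extension of $y$ lies in $Y_j$ with probability at least $1/2$. Searching the family, we find an $h_j$ with $\#Y_j\ge2^{\nu_j-1}\#Y_{j-1}$.

It follows that $\#Y_\tau\ge2^{\nu-\tau}$. A best translate of $Y_\tau$ covers at least a fraction $2^{-\tau}$ of any given subset of $\mathbb Z_2^\nu$. So $2^\tau\nu$ greedily chosen translates cover $\mathbb Z_2^\nu$. All this takes time $(\#G)^3k^{O(\sigma)}\le2^{3N/4+o(N)}$.

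Fix a translate and values for the last $N-\nu$ Boolean variables. Each $g\in G$ now determines an assignment. The truth of a clause $C$ depends on the images of at most $\kappa$ blocks. Concatenate these blocks, and pad with $x_1$ to obtain a tuple $\bar x_C$ of length $\kappa\sigma$.

Use a predicate $p'$ of arity $\kappa\sigma+1$, and regard the clauses as constants. Put $p'(C,\bar x_C)$ in $A$. Put $p'(C,\bar y)$ in $B$ for every tuple $\bar y\in V_k^{\kappa\sigma}$ whose hash values make $C$ true. Then $Ag\subseteq B$ exactly when the assignment of $g$ satisfies the formula. For fixed $\kappa$ these sets have size $2^{o(N)}$.

We make at most $2^\tau\nu\,2^{N-\nu}$ calls. Since $2\tau\le\varepsilon\lambda/2+2$, they take total time
$$2^{N+2\tau-\varepsilon\lambda+o(N)}\le2^{(1-\varepsilon c/2)N+o(N)}.$$
The constant $\varepsilon c/2$ does not depend on $\kappa$, which contradicts SETH. □

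## 8 Discussion

For the distance between atoms of [14], the structure of a group of renamings does not affect the worst-case cost of the distance of [15]. Up to randomised polynomial reductions, only the order of the group does. Under SETH, enumeration has the best exponent for every admissible class, whether or not it is a group. Attaching polynomially bounded costs to the renamings does not change this. For the netflow distance and the groups of Theorem 5, improving the exponent is the same problem as improving it for circuit satisfiability.

The results have limits. The lower bounds are conditional. The second part of Theorem 4 shows that a small improvement would settle a question that is open to our knowledge; it does not show that the improvement is impossible. We considered only renamings, although the scheme of [15] also admits other substitutions. Our sets contain many constants and have a large matching distance, so the results do not exclude constant-factor approximations, or fast algorithms for clauses of a restricted shape.

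Two questions remain. We do not know whether Theorem 4 holds with a single binary predicate. We also do not know whether Theorem 6 extends from groups to all admissible classes.

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In *Proceedings of STOC*, 2016.

[2] C. Buchheim, P. J. Cameron, and T. Wu. On the subgroup distance problem. *Discrete Mathematics*, 309, 2009.

[3] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18, 1979.

[4] A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM Journal on Computing*, 13, 1984.

[5] L. Chen, S. Goldwasser, K. Lyu, G. N. Rothblum, and A. Rubinstein. Fine-grained complexity meets IP = PSPACE. In *Proceedings of SODA*, 2019.

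[6] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64, 2017.

[7] M. Furst, J. Hopcroft, and E. Luks. Polynomial-time algorithms for permutation groups. In *Proceedings of FOCS*, 1980.

[8] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

[9] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[10] C. Lautemann. BPP and the polynomial hierarchy. *Information Processing Letters*, 17, 1983.

[11] T. Lengauer and K. W. Wagner. The binary network flow problem is logspace complete for P. *Theoretical Computer Science*, 75, 1990.

[12] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47, 2018.

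[13] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[14] S.-H. Nienhuys-Cheng. Distance between Herbrand interpretations: a measure for approximations to a target concept. In *Proceedings of the 7th International Workshop on Inductive Logic Programming*, 1997.

[15] J. Ramon and M. Bruynooghe. A framework for defining distances between first-order logic objects. Report CW 263, Department of Computer Science, Katholieke Universiteit Leuven, 1998.

[16] N. Stephens-Davidowitz and V. Vaikuntanathan. SETH-hardness of coding problems. In *Proceedings of FOCS*, 2019.

[17] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[18] R. Williams. Nonuniform ACC circuit lower bounds. *Journal of the ACM*, 61, 2014.
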